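# Scaling World Model RL with a Cube-Root Number of Real Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** World Model RL (WMRL) trains an agent on cheap predicted rewards and corrects them with a few real executions. Its convergence theorem needs order $1/\epsilon$ executions to reach an optimality gap $\epsilon$, the same order as training with no world model. We show that order $\epsilon^{-1/3}$ executions are sufficient and necessary. Our method queries the world model repeatedly on a random subset of the trajectories and executes a much smaller subset. Its rewards are exactly unbiased for every world model, and it makes $\widetilde O(1/\epsilon)$ world model calls in total. The analysis needs neither finitely many score levels nor coverage of those levels. If the mean prediction is a monotone distortion of the true score only up to an error $\omega$, the optimal number of executions is $\Theta(\epsilon^{-1/3}+\omega^2/\epsilon)$. Repeated queries are essential: with one query per trajectory, $\Omega(1/\epsilon)$ executions are needed even when $\omega=0$.

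## 1 Introduction

An automatic research agent is rewarded for code that performs well when it is run. Sampling such code is cheap and running it is expensive, so the cost of reinforcement learning (RL) is mostly the number of real executions. Yang et al. [1] address this with WMRL. A world model predicts each reward, and a monotone map fitted on a few executed trajectories recalibrates the predictions.

Their main theorem assumes that the mean prediction is an increasing function of the true score. It bounds the optimality gap by a geometric term, a variance term, and a bias term that decays like $1/N$ after $N$ executions. Ordinary policy gradient also has rate $1/N$ under their regularity conditions. This leaves two questions:

> **(i)** *Can a biased and noisy world model improve the rate in $N$?*
>
> **(ii)** *How many executions does the best possible method need?*

For question **(i)**, we improve the rate from $1/N$ to $1/N^3$. Averaging repeated predictions reveals the order of the trajectories, so the score of an unexecuted trajectory is bracketed by those of its executed neighbors. Only the error inside the bracket remains to be estimated. For question **(ii)**, we prove a matching lower bound for all adaptive methods.

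Our contributions are the following.

- We give a grading rule, the *ladder*, whose rewards are unbiased for every world model (Section 3).
- We prove a convergence bound with no bias term, under weaker conditions than those of [1] (Theorem 4). It gives $O(\epsilon^{-1/3}+\omega^2/\epsilon)$ executions, where $\omega=0$ in the setting of [1] (Theorem 5).
- We show that this count is optimal and cannot be reached with one prediction per trajectory (Theorem 3). For policies with a Lipschitz log-likelihood gradient, the bounds match up to a universal constant as $\epsilon\to0$.

## 2 Related Work

**Training on corrected proxy rewards.** The closest work is [1], whose error model we adopt. Mao et al. [2] study empirically which groups to execute. Dandapanthula et al. [3] choose where to collect labels for recalibration, and Timor et al. [4] trade the number of zero-mean noisy rewards against their fidelity.

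Removing the bias of a proxy with a labeled control variate is well established. It underlies prediction-powered and active inference [5, 6], their isotonic refinement [7], multi-fidelity policy gradients [8], and prediction-powered training [9, 10, 11]. With a fixed noisy predictor, these corrections improve the constant in a variance of order $1/N$. Our contribution is the exponent.

**Randomized integration and variance reduction.** The exponent has a classical origin. Randomized quadrature in one dimension has optimal error $N^{-3/2}$ for Lipschitz integrands [12] and, with adaptive sampling, for monotone integrands [13]. The idea of bracketing a monotone function and then sampling where the bracket is wide comes from Novak [13]. Nearest-neighbor control variates are studied in [14, 15], the latter with noisy function values.

In those works the argument of the integrand is observed exactly. Here it is the mean prediction, which is seen only through noise, and monotonicity may hold only approximately. We handle the noise by the randomized telescoping of McLeish [16] and Rhee and Glynn [17], with continuation probabilities set by the brackets. The ascent analysis follows [18]. Theorem 5(b) also uses the recursive estimator of [19] with the defensive importance sampling of [20].

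## 3 Method

We fix the model in Section 3.1, build the brackets in Section 3.2, and turn them into unbiased rewards in Section 3.3.

### 3.1 Preliminaries

A policy $\pi_\theta$ with $\theta\in\mathbb R^d$ generates trajectories $\tau$. An *execution* of $\tau$ returns its score $r(\tau)\in[0,1]$, and the goal is to maximize $J(\theta):=\mathbb E_{\pi_\theta}[r]$. Write $s_\theta(\tau):=\nabla_\theta\log\pi_\theta(\tau)$. As usual, the policies have a common support and satisfy $\mathbb E[s_\theta]=0$ and $\nabla J=\mathbb E[r\,s_\theta]$.

A *call* to the world model returns
$$\hat r=u(\tau)+\xi,\qquad \mathbb E[\xi\mid\tau]=0,\qquad \mathbb E[\xi^2\mid\tau]\le\sigma^2 .$$
The bias is $u-r$. The law of $\xi$ may depend on $\tau$. Given the trajectories, all calls are independent, including repeated calls on the same trajectory.

Each step samples $m$ groups of $n\ge2$ independent trajectories, a batch of size $S:=mn$. Given rewards $\tilde r_i$, a group contributes the GRPO estimate in the form used by [1],
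$$\frac1n\sum_{i=1}^n\Big(\tilde r_i-\frac1n\sum_{j=1}^n\tilde r_j\Big)s_\theta(\tau_i).\tag{1}$$
The update is $\theta_{t+1}=\theta_t+\gamma\hat g_t$, where $\hat g_t$ averages (1) over the groups. It remains to define $\tilde r$.

### 3.2 Anchors as Brackets

The ladder has two integer parameters, a number of anchors $1\le a\le S$ and a base number of calls $k\ge1$. Put $D:=\lceil\log_2(S/a)\rceil$. For each *rung* $l=0,\dots,D$, let $x_l(\tau)$ be the mean of the first $k2^l$ calls on $\tau$.

At each step we draw $a$ fresh anchors from $\pi_\theta$, independently of the batch. We execute them and make $k2^D$ calls on each. At rung $l$ we order trajectories by $x_l$, breaking ties by independent uniform tags. Let $y_1,\dots,y_a$ be the true scores of the anchors in this order, and set
$$y_0:=0,\qquad y_{a+1}:=1,\qquad U_l:=\sum_{i=0}^a|y_{i+1}-y_i|\ \ge1 .$$
A batch trajectory with exactly $i$ anchors below it receives a guess, a width and a threshold:
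$$\hat y_l:=y_i,\qquad w_l:=|y_{i+1}-y_i|,\qquad q_l:=2^{-l}\Big(1+\frac{(a+1)w_l}{U_l}\Big).\tag{2}$$

### 3.3 Random Escalation for Error Correction

Each batch trajectory draws its own uniform $Z\in[0,1]$ and starts at rung $0$. It moves from rung $l$ to rung $l+1$ if $Z\le q_l$, and otherwise it stops. Rung $D+1$ is real execution, with $\hat y_{D+1}:=r(\tau)$.

Let $P_0:=1$ and $P_{l+1}:=\min\{P_l,q_l\}$, so that rung $l$ is reached exactly when $Z\le P_l$. The reward is
$$\tilde r:=\hat y_0+\sum_{l=1}^{D+1}\frac{\mathbf 1\{Z\le P_l\}}{P_l}\,(\hat y_l-\hat y_{l-1}).\tag{3}$$
Calls are made only for the rungs that are reached.

### 3.4 Discussion

Suppose the averaged predictions order the trajectories correctly. Then $a$ anchors leave brackets of mean width about $1/a$. Another $O(a)$ executions estimate the remaining error with variance about $a^{-2}/a$. Hence $a\approx S^{1/3}$ matches the sampling variance of the whole batch.

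Each rung doubles the number of calls and halves the typical threshold, so it costs $O(kS)$ calls. If the order is wrong, the variance rises, but (3) stays unbiased and the cost bounds still hold. The reward $\tilde r$ can leave $[0,1]$ and must not be clipped.

## 4 Theoretical Analysis

We first state what any method must pay (Section 4.2) and then show that the ladder pays no more (Section 4.3). All proofs are in Appendix B.

### 4.1 Setup

Let $J^\star:=\sup J$ and $\Delta_0:=J^\star-J(\theta_0)$. The variance of a vector is the trace of its covariance. Let $V_E$ be the supremum over $\theta$ of the variance of (1) with true scores.

**Assumption 1 (Regularity).** $J$ is $L$-smooth and $\|s_\theta(\tau)\|\le M$. For some $\beta\in(0,1]$ and $0<\mu\le\min\{L,M^2\}$,
$$\|\nabla J(\theta)\|^2\ge2\mu\,(J^\star-J(\theta))\quad\text{on}\quad\Theta:=\{\theta:J(\theta)\ge J(\theta_0)-\beta\}.$$

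The upper bound on $\mu$ is a normalization, since $\mu$ can be decreased. The assumption of [1] is the case $\beta=1$, where $\Theta=\mathbb R^d$. We allow smaller $\beta$ because that case is degenerate if read literally. Smoothness gives $\|\nabla J\|^2\le2L(J-\inf J)$, so gradient domination on all of $\mathbb R^d$ forces a bounded $J$ to be constant.

**Assumption 2 (Approximate order).** There are $\Lambda<\infty$ and $\omega\in[0,\frac12]$ such that, for every $\theta$, some nondecreasing $\Lambda$-Lipschitz map $f:\mathbb R\to[0,1]$ satisfies
$$\mathbb E_{\pi_\theta}\big(r-f(u)\big)^2\le\omega^2 .$$

Every world model satisfies this assumption. If its bias is at most $B$, one can take $\Lambda=1$ and $\omega=\min\{B,\frac12\}$.

We say that an instance has *$K$ separated levels* if $r$ takes at most $K$ values, $|\xi|\le1$, and $u=\phi(r)$ for a map $\phi$ that increases by at least $\Delta_\phi>0$ between adjacent values. This is the setting of [1], which also requires every level to receive a fraction $q_{\min}>0$ of the anchors. Linear interpolation then gives Assumption 2 with $\omega=0$ and $\Lambda=\Delta_\ell/\Delta_\phi$, where $\Delta_\ell$ is the largest gap between adjacent scores.

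A method *reaches accuracy $\epsilon$* if its output satisfies $J^\star-J(\hat\theta)\le\epsilon$ with probability at least $3/4$. We write
$$\kappa:=\frac L\mu,\qquad R:=\frac{M^2}{\mu\epsilon}.$$
From here on, $O(\cdot)$ hides only universal constants, and $\widetilde O(\cdot)$ also hides logarithms.

### 4.2 The Cost of Any Correction

The lower bound allows any adaptive randomized method. The method may know the policy family and may grade any trajectory it chooses.

**Theorem 3 (Executions needed).** *Let $L\ge3\mu$, $M^2\ge16\mu$, $\beta\le2\mu/M^2$, $\Lambda\ge3/2$ and $\epsilon\le\mu/(12M^2)$. Suppose a method reaches accuracy $\epsilon$ on every instance satisfying Assumptions 1 and 2, or on the subclass named below. Suppose it uses at most $N$ executions and $W\le\infty$ calls in expectation. Then, for a universal $c>0$:*

*(a) $N+1\ge c\,(R^{1/3}+\omega^2R)$, even for noise-free world models.*

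*(b) $N+1\ge c\min\{K,R^{1/3}\}$ for instances with $K$ separated levels.*

*(c) If the method makes at most one call on each trajectory, then $N+1\ge cR$, even for three separated levels with a known $\phi$ and $\sigma=\frac12$.*

*(d) $N+W+1\ge cR$, even for an exact world model.*

*The hard instances have $d=1$, and their $s_\theta(\tau)$ is $2M^2$-Lipschitz in $\theta$.*

Part (c) shows that no recalibration or control variate built on single predictions can improve the rate $1/N$.

### 4.3 The Effect of the Ladder

Let $\mathcal E_T$ be the event that $\theta_0,\dots,\theta_{T-1}\in\Theta$. Under the assumption of [1], this event is certain.

**Theorem 4 (Convergence with the ladder).** *Under Assumptions 1 and 2 and with $\gamma\le1/L$, GRPO with the rewards (3) satisfies*
$$\mathbb E\big[(J^\star-J(\theta_T))\mathbf 1_{\mathcal E_T}\big]\le\Big(1-\frac{\gamma\mu}2\Big)^T\Delta_0+\frac{L\gamma}{\mu}\,V,\qquad \Pr(\mathcal E_T^c)\le\frac{\gamma TV}{\beta},$$
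*where*
$$V:=\underbrace{\frac{V_E}{m}}_{\text{full execution}}+\ 128M^2\Big(\underbrace{\frac1{a^3}}_{\text{distortion}}+\underbrace{\frac{12\,\omega^2}{a}}_{\text{misordering}}+\underbrace{\frac{3(D+1)\Lambda^2\sigma^2}{kS}}_{\text{noise}}\Big).\tag{4}$$
*In expectation, each step uses at most $8a$ executions and $(7D+3)kS$ calls.*

For comparison, the explicit form of [1, Theorem 4] after $N$ executions is, up to an exponentially small term,
$$\Big(1-\frac{\gamma\mu}4\Big)^T\Delta_0+\widetilde O\Big(\frac{\Lambda^2M^2}{\mu\,q_{\min}N}\Big)+\frac{4L\gamma}\mu\Big(\frac1{V_E}+\frac1{V_{WM}}\Big)^{-1},$$
where $V_{WM}\ge V_E$ is the variance of a group graded by the world model. To bring the middle term below $\epsilon$ takes at least order $\Lambda^2R/q_{\min}$ executions.

Theorem 4 has no such term. When $\omega=0$, the choices $a\ge S^{1/3}$ and $k\ge(D+1)\Lambda^2\sigma^2$ give $V=O(M^2/S)$, the same order as the bound for executing the entire batch. Growing the batch geometrically gives the total cost.

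**Theorem 5 (Executions sufficient).** *Let Assumptions 1 and 2 hold with known constants, and let $\epsilon\le\beta^2/600$. Accuracy $\epsilon$ can be reached at each of the following expected costs.*

*(a) GRPO with the ladder uses*
$$O\big(\kappa\,(R^{1/3}+\omega^2R)\big)\ \text{executions}\quad\text{and}\quad O\big(\kappa\,(1+\Lambda^2\sigma^2)R\log^2R\big)\ \text{calls}.$$

*(b) If $s_\theta(\tau)$ is also $G$-Lipschitz in $\theta$ for every $\tau$, a variance-reduced version uses*
$$O\Big(R^{1/3}+\omega^2R+\frac{(G+M^2)^2}{\beta\mu^2}\log\frac1\epsilon\Big)\ \text{executions}\quad\text{and}\quad O\big((1+\Lambda^2\sigma^2)R\log^2R\big)\ \text{calls}.$$

*(c) With $K$ separated levels and known $\Delta_\phi$, a lookup table uses at most $K$ executions and $\widetilde O(\kappa R(1+\Delta_\phi^{-2}))$ calls.*

Fix parameters in the range of Theorem 3, with $G\ge2M^2$. For all small $\epsilon$, the two theorems determine the optimal number of executions up to a universal factor:
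$$N^\star\asymp\Big(\frac{M^2}{\mu\epsilon}\Big)^{1/3}+\frac{\omega^2M^2}{\mu\epsilon}.$$
With $K$ separated levels it is $\min\{K,R^{1/3}\}$. Without the Lipschitz condition, both statements hold up to a factor $O(\kappa)$. By Theorem 3(d), the total number of queries is also optimal in $\epsilon$ up to logarithms.

The execution counts do not depend on $d$, $\Lambda$, $\sigma$ or the size of the bias. In particular, suppose $u=\phi(r)$ for any strictly increasing $\phi$ on $[0,1]$. Its generalized inverse is uniformly continuous, and hence a uniform limit of nondecreasing Lipschitz maps. Assumption 2 then holds with $\omega=R^{-1/3}$ and a finite $\Lambda$, so $O(\kappa R^{1/3})$ executions suffice, given enough calls.

**Remark 6 (Recalibrating a single prediction).** Take scores $0,\frac12,1$ and Bernoulli predictions with means $0,\frac13,1$. A recalibration $f$ has conditional means $f(0)$, $\frac23f(0)+\frac13f(1)$ and $f(1)$. At least one of these misses its score by $\frac1{12}$ or more. The recalibration lemma of [1] therefore fails in this example, because its proof controls $f(\mathbb E[\hat r\mid\tau])$ while its statement concerns $\mathbb E[f(\hat r)\mid\tau]$. We compare with the rate of [1] as stated and do not use that lemma.

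## 5 Conclusion

A world model whose mean prediction orders trajectories correctly reduces the number of real executions from order $1/\epsilon$ to order $\epsilon^{-1/3}$. This is optimal in the worst case, and it requires repeated calls. Errors of order add a cost of $\omega^2/\epsilon$, which is also unavoidable. We leave open whether the factor $\kappa$ in Theorem 5(a) can be removed without a Lipschitz condition. The results are theoretical, and the constants are not optimized.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $r$, $u$, $\tilde r$ | true score, mean prediction, ladder reward |
| $S$, $a$, $k$, $D$ | batch size, anchors, base calls, last rung before execution |
| $\hat y_l$, $w_l$, $q_l$, $P_l$ | guess, width, threshold, conditional probability of reaching rung $l$ |
| $\Lambda$, $\omega$, $\sigma$ | calibration slope, order error, noise level |
| $\kappa$, $R$ | $L/\mu$ and $M^2/(\mu\epsilon)$ |
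| $\delta_t$ | $\mathbb E[(J^\star-J(\theta_t))\mathbf 1_{\mathcal E_t}]$, with $\delta_0=\Delta_0\le1$ |

## Appendix B: Proofs

Appendix B.1 treats ascent with unbiased estimates. Appendices B.2 to B.4 prove the three theorems. The lemmas about the ladder are stated and proved in Appendix B.5.

### B.1 Warm-up: ascent with unbiased estimates

For every vector $g$ and step size $\gamma'>0$, smoothness gives
$$J(\theta+\gamma'g)\ge J(\theta)+\frac{\gamma'}2\Big(\|\nabla J(\theta)\|^2-\|g-\nabla J(\theta)\|^2+(1-L\gamma')\|g\|^2\Big).\tag{5}$$

**Proposition 7.** *Let Assumption 1 hold and $\gamma\le1/L$. Suppose that, given the past, $\hat g_t$ has mean $c_0\nabla J(\theta_t)$ with $c_0\in[\frac12,1]$ and variance at most $V_t$. Then*
$$\delta_T\le\Big(1-\frac{\gamma\mu}2\Big)^T\Delta_0+\frac{L\gamma^2}2\sum_{t<T}\Big(1-\frac{\gamma\mu}2\Big)^{T-1-t}V_t,\qquad\Pr(\mathcal E_T^c)\le\frac\gamma\beta\sum_{t<T}V_t .$$

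*Proof.* Apply (5) with $\gamma'=c_0\gamma$ and the unbiased direction $g_t=\hat g_t/c_0$. Write $\mathbb E_t$ for expectation given the past.

*Step 1, the gap.* Since $\mathbb E_t\|g_t\|^2\ge\mathbb E_t\|g_t-\nabla J(\theta_t)\|^2$,
$$\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\frac\gamma4\|\nabla J(\theta_t)\|^2-\frac{L\gamma^2}2V_t .$$
The event $\mathcal E_{t+1}\subseteq\mathcal E_t$ is determined by the past, and gradient domination holds at $\theta_t$ on it. Hence $\delta_{t+1}\le(1-\gamma\mu/2)\delta_t+L\gamma^2V_t/2$. Unrolling gives the first claim.

*Step 2, the exit probability.* By (5), an exit from $\Theta$ forces $\frac{\gamma'}2\sum_{t<T}\|g_t-\nabla J(\theta_t)\|^2>\beta$. The left side has mean at most $\frac{\gamma}{2c_0}\sum_tV_t\le\gamma\sum_tV_t$. Markov's inequality gives the second claim. ∎

### B.2 Proof of Theorem 3

We reduce optimization to guessing the sign of a weighted average of scores. We then show that this sign is hard to guess.

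*Step 1, the policy family.* Let $p$ be a positive multiple of $4$, and let $\chi_1,\dots,\chi_p$ repeat the pattern $(+1,-1,-1,+1)$. Then $\sum_j\chi_j=\sum_jj\chi_j=0$. The trajectories are $0,1,\dots,p+1$, with scores $r_j$. We fix $r_0=0$ and $r_{p+1}=1$, and the world model is exact on these two.

With $\nu:=8\mu/M^2\le\frac12$ and $\theta_0:=0$, define
$$\pi_\theta(0)=\frac{1-\nu\cos M\theta}4,\qquad\pi_\theta(p+1)=\frac{1+\nu\cos M\theta}4,\qquad\pi_\theta(j)=\frac{1+\frac12\chi_j\sin M\theta}{2p}\quad(1\le j\le p).$$
Differentiation gives $|s_\theta|\le M$ and $|\partial_\theta s_\theta|\le2M^2$.

Put $\lambda:=\frac1p\sum_{j=1}^p\chi_jr_j$ and $A:=\sqrt{\nu^2+\lambda^2}$. For some $J_c$ and $\psi$ that do not depend on $\theta$,
$$J(\theta)=J_c+\frac{\nu\cos M\theta+\lambda\sin M\theta}4=J_c+\frac A4\cos(M\theta-\psi).$$

Suppose $|\lambda|\le\nu$. Then $|J''|\le AM^2/4\le3\mu$, and
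$$J'(\theta)^2=\frac{AM^2}4\big(1+\cos(M\theta-\psi)\big)\big(J^\star-J(\theta)\big).$$
Since $AM^2/4\ge2\mu$, gradient domination holds wherever $J\ge J_c=J(0)-2\mu/M^2$. So Assumption 1 holds.

If in addition $|\lambda|\ge9/\sqrt R$, then every $\theta$ with $\lambda\sin M\theta\le0$ has gap at least
$$\frac{A-\nu}4=\frac{\lambda^2}{4(A+\nu)}\ge\frac{\lambda^2}{10\nu}\ge\frac{81}{80}\,\epsilon .$$
A successful output therefore reveals the sign of $\lambda$.

*Step 2, a testing bound.* Choose $h,\alpha>0$ and $p$ with
$$h\alpha=18/\sqrt R,\qquad p\alpha^2\ge48^2 .$$
Draw a uniform sign $\varsigma$. Given $\varsigma$, draw independent *types* $t_j\in\{\pm1\}$ with mean $\varsigma\chi_j\alpha$. Each construction in Step 3 has the following two properties.

- Given $\varsigma$, the scores are independent with variance at most $36h^2$. Also $\mathbb E[r_j\mid t_j,\varsigma]=\bar r_j+ht_j$ for constants with $\sum_j\chi_j\bar r_j=0$.
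- The method's observations can be simulated from side information independent of $(\varsigma,t_1,\dots,t_p)$, together with $t_j$ for each executed $j$.

We claim that these properties imply
$$N+1\ge\frac1{512\alpha^2}.\tag{6}$$
This is trivial for $\alpha>\frac12$, so assume $\alpha\le\frac12$.

By Chebyshev's inequality, $|\lambda-\varsigma h\alpha|\le h\alpha/2$ except with probability $144/(p\alpha^2)\le\frac1{16}$. On this event $\lambda$ has sign $\varsigma$, and
$$9/\sqrt R\le|\lambda|\le27/\sqrt R\le\nu,$$
where the last inequality uses $\epsilon\le\mu/(12M^2)$. Step 1 then applies.

Stop the method before it exceeds $16N$ executions. By Markov's inequality, it still succeeds on each such instance with probability at least $\frac{11}{16}$. So it identifies $\varsigma$ with probability at least $\frac{15}{16}\cdot\frac{11}{16}>\frac58$. The laws of the simulated transcript under the two signs thus have total variation distance at least $\frac14$. By Pinsker's inequality, their KL divergence is at least $\frac18$.

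Given $\varsigma$ and the transcript so far, an unrevealed type still has its prior law. By the chain rule, each newly revealed type adds $\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2$ to the divergence, and nothing else adds to it. Hence $64N\alpha^2\ge\frac18$, which proves (6).

*Step 3, four constructions.*

For **(b)**, let $p$ be the largest multiple of $4$ not exceeding $\frac12\min\{K,R^{1/3}\}$. If $p=0$, the claim is trivial. Otherwise $p\ge\frac14\min\{K,R^{1/3}\}$. Take $\alpha=48/\sqrt p$, so that $h=\frac38\sqrt{p/R}\le\frac1{4(p+1)}$.

The world model returns $u_j=j/(p+1)$ without noise, and $r_j=u_j+ht_j$. There are $p+2\le K$ levels. The slopes of $r$ against $u$ lie in $[\frac12,\frac32]$, so Assumption 2 holds with $\omega=0$. Now (6) gives $N+1\ge p/(512\cdot48^2)$.

For **(a)**, the same construction with $K=\infty$ gives the term $R^{1/3}$. If $\omega>0$, also consider noise-free predictions $u_j=\frac12$ and scores $r_j=\frac12+\omega t_j$, with $h=\omega$ and $p$ large. Assumption 2 holds with $f$ equal to the identity on $[0,1]$. Then (6) gives $N+1\ge\omega^2R/(512\cdot18^2)$. Averaging the two bounds proves (a).

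For **(c)**, use the world model of Remark 6, which has $\Lambda=\frac32$ and $\omega=0$. Draw independent Bernoulli$(\frac13)$ variables $B_j$, independent of $\varsigma$ and the types. Set $r_j=\frac12$ if $t_j=1$, and $r_j=B_j$ if $t_j=-1$.

Given the scores, the $B_j$ have exactly the law of one call on each trajectory. So they can serve as the side information, and $(B_j,t_j)$ determines $r_j$. Here $\bar r_j=\frac5{12}$, $h=\frac1{12}$ and $\operatorname{Var}(r_j\mid\varsigma)\le\frac14=36h^2$. For any large $p$, (6) gives $N+1\ge R/(512\cdot216^2)$.

For **(d)**, take an exact world model and $r_j=(1+t_j)/2$, with $h=\frac12$ and $p$ large. Count each call as an execution, and apply (6) with $N+W$ in place of $N$. ∎

### B.3 Proof of Theorem 4

Condition on the past, so that $\theta=\theta_t$ is fixed.

*Step 1, the reward error.* Let $f$ be the map of Assumption 2. Since $\mathbb E(x_l-u)^2\le\sigma^2/(k2^l)$,
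$$\mathbb E\big(r-f(x_l)\big)^2\le2\omega^2+\frac{2\Lambda^2\sigma^2}{k2^l}.$$
Combine Lemmas 8 and 9 and use $\sum_{l\le D}2^l\le4S/a$. This gives
$$v:=\mathbb E(\tilde r-r)^2\le\frac{32S}{a^3}+\frac{384\,\omega^2S}a+\frac{96(D+1)\Lambda^2\sigma^2}k .$$

*Step 2, convergence.* By Lemma 10, $\hat g_t$ has mean $(1-\frac1n)\nabla J(\theta_t)$ and variance at most $V_E/m+4M^2v/S\le V$. Proposition 7 with $V_t\equiv V$ gives both inequalities.

*Step 3, the cost.* By Lemma 9, a batch trajectory reaches rung $l+1$ with probability $\mathbb EP_{l+1}\le\mathbb Eq_l\le7\cdot2^{-l}$. The expected number of executions is therefore at most $a+7S2^{-D}\le8a$.

The anchors use $ak2^D\le2kS$ calls, and rung $0$ uses $kS$. For $l<D$, a move to rung $l+1$ takes $k2^l$ new calls. Each of these $D$ rungs thus uses at most $7kS$ calls in expectation. ∎

### B.4 Proof of Theorem 5

*Budgets.* Take $n=2$. Given $x\ge1$, let $a=\lceil8x^{1/3}+6144\,\omega^2x\rceil$. Let $S$ be the least even number that is at least $\max\{a,4x\}$, and let $k=\max\{1,\lceil384(D+1)\Lambda^2\sigma^2\rceil\}$.

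Lemma 10 gives $V_E/m\le M^2/S$. So each of the four terms of (4) is at most $M^2/(4x)$, and $V\le M^2/x$. One such estimate costs $O(x^{1/3}+\omega^2x)$ executions and $O((1+\Lambda^2\sigma^2)x\log^2(2x))$ calls in expectation.

*Schedule.* Put $\bar\epsilon:=\epsilon/48$, so that $\sqrt{\bar\epsilon}\le\beta/160$. Set
$$T:=\lceil2\kappa\log(1/\bar\epsilon)\rceil,\qquad\epsilon_t:=\bar\epsilon\,e^{(T-1-t)/(4\kappa)}\le\sqrt{\bar\epsilon}\qquad(0\le t<T).$$
The $t$-th estimate uses $x=M^2/(\mu\epsilon_t)\ge1$, so its variance is at most $\mu\epsilon_t$. From $\sum_{j\ge0}e^{-j/y}\le1+y$ and $\kappa\ge1$ we obtain
$$\sum_te^{-(T-1-t)/(2\kappa)}\epsilon_t\le5\kappa\bar\epsilon,\qquad\sum_t\epsilon_t\le5\kappa\sqrt{\bar\epsilon},\tag{7}$$
$$\sum_t\epsilon_t^{-1}\le5\kappa\,\bar\epsilon^{-1},\qquad\sum_t\epsilon_t^{-1/3}\le13\kappa\,\bar\epsilon^{-1/3}.\tag{8}$$

**Part (a).** Take $\gamma=1/L$. Proposition 7 and (7) give $\delta_T\le\frac72\bar\epsilon$ and $\Pr(\mathcal E_T^c)\le5\sqrt{\bar\epsilon}/\beta\le\frac1{32}$. By Markov's inequality, the failure probability is at most $\frac18+\frac1{32}$. The costs follow from (8).

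**Part (b).** Put $H:=G+M^2$. We use the ladder once per epoch and track the change of the gradient in between.

*Step 1, gradient differences.* Given $\theta$ and $\theta'$, draw $\tau\sim\frac12(\pi_\theta+\pi_{\theta'})$ and execute it. Set
$$Y:=r(\tau)\big[(s_{\theta'}-s_\theta)+\zeta\,(s_{\theta'}+s_\theta)\big],\qquad\zeta:=\frac{\pi_{\theta'}(\tau)-\pi_\theta(\tau)}{\pi_{\theta'}(\tau)+\pi_\theta(\tau)}.$$
Then $\mathbb EY=\nabla J(\theta')-\nabla J(\theta)$. Moreover $|\zeta|=|\tanh(\frac12\log\frac{\pi_{\theta'}}{\pi_\theta})|\le\frac M2\|\theta'-\theta\|$, so $\|Y\|\le H\|\theta'-\theta\|$. In particular $J$ is $H$-smooth, and (5) holds with $H$ in place of $L$.

*Step 2, the method.* Put
$$\rho:=\frac{\beta}{16},\qquad Q:=\Big\lceil\frac{H^2}{\rho\mu^2}\Big\rceil,\qquad\gamma:=\frac1{2\mu Q}.$$
Since $\mu\le H$, we have $\gamma H\le\frac12$ and $QH^2\gamma^2\le\rho/4$.

Use the schedule with $\kappa$ replaced by $1$, and run $T$ epochs of $Q$ steps $\theta_{t+1}=\theta_t+\gamma g_t$. Epoch $j$ starts with $g_t$ equal to twice the $j$-th ladder estimate. This is unbiased, with variance at most $4\mu\epsilon_j$. Within an epoch, $g_{t+1}=g_t+Y_t$, where $Y_t$ is a fresh draw of $Y$ for the pair $(\theta_t,\theta_{t+1})$.

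*Step 3, one epoch.* Define
$$e_t:=\mathbb E\big[\mathbf 1_{\mathcal E_{t+1}}\|g_t-\nabla J(\theta_t)\|^2\big],\qquad b_t:=\mathbb E\big[\mathbf 1_{\mathcal E_{t+1}}\|g_t\|^2\big].$$
These are finite. By (5) and gradient domination,
$$\delta_{t+1}\le(1-\gamma\mu)\delta_t+\frac\gamma2e_t-\frac\gamma4b_t.\tag{9}$$
The event $\mathcal E_{t+2}\subseteq\mathcal E_{t+1}$ is determined before $Y_t$ is drawn. So Step 1 gives $e_{t+1}\le e_t+H^2\gamma^2b_t$ within an epoch. Summing over epoch $j$ yields
$$\frac\gamma2\sum_te_t\le\epsilon_j+\frac{\rho\gamma}8\sum_tb_t.\tag{10}$$

Unroll (9) over the epoch. All the weights $(1-\gamma\mu)^i$ with $i<Q$ lie in $[\frac12,1]$. By (10), the $b_t$ terms therefore have a nonpositive total coefficient, and
$$\delta_{(j+1)Q}\le e^{-1/2}\delta_{jQ}+\epsilon_j .$$
With (7), this gives $\delta_{TQ}\le6\bar\epsilon=\epsilon/8$.

*Step 4, the exit probability.* Let $X:=\frac\gamma2\sum_{t<TQ}e_t$. Summing (9) over the whole run gives $\frac\gamma4\sum_tb_t\le1+X$. Then (10) and (7) give $X\le5\sqrt{\bar\epsilon}+\frac\rho2(1+X)$. Hence
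$$X\le10\sqrt{\bar\epsilon}+\rho\le\beta/8 .$$
By (5), a first exit from $\Theta$ forces $\frac\gamma2\sum_t\mathbf 1_{\mathcal E_{t+1}}\|g_t-\nabla J(\theta_t)\|^2>\beta$. This has probability at most $X/\beta\le\frac18$.

The total failure probability is thus at most $\frac14$. The costs follow from (8) with $\kappa=1$, plus at most $TQ$ executions for the $Y_t$.

**Part (c).** GRPO with true scores and the batch sizes of part (a) fails with probability at most $\frac5{32}$. It grades $S_{\rm tot}=O(\kappa R)$ trajectories, and we simulate it as follows.

Average $\lceil32\Delta_\phi^{-2}\log(32S_{\rm tot})\rceil$ calls on each trajectory. By Hoeffding's inequality and a union bound, every average is at distance less than $\Delta_\phi/4$ from its mean with probability at least $\frac{15}{16}$. On this event, two trajectories have the same score exactly when their averages differ by less than $\Delta_\phi/2$.

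Reuse the score of an executed trajectory whenever its average is that close, and otherwise execute. Abort if more than $K$ executions would be needed. On the same event, this reproduces the run with true scores. The failure probability is at most $\frac7{32}$. ∎

### B.5 Auxiliary lemmas

None of these lemmas uses Assumption 2. We imagine all calls drawn in advance, so that $\hat y_l$ and $q_l$ are defined at every rung. Let $\mathcal F$ be generated by all the randomness of a step except the variables $Z$.

The first lemma shows that escalation removes the bias. It also charges each rung only against its own threshold, which lets us analyze the rungs separately.

**Lemma 8 (Escalation).** *Given $\mathcal F$, the rewards (3) are independent and satisfy*
$$\mathbb E[\tilde r\mid\mathcal F]=r,\qquad\operatorname{Var}(\tilde r\mid\mathcal F)\le\sum_{l=0}^D\frac{(r-\hat y_l)^2}{q_l}.$$

*Proof.* Independence holds because each trajectory has its own $Z$. Put $X_l:=\mathbf 1\{Z\le P_l\}/P_l$, so that $X_0=1$. Summation by parts gives
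$$\tilde r-r=\sum_{l=0}^D(r-\hat y_l)(X_{l+1}-X_l).$$
Given $\mathcal F$, we have $\mathbb EX_l=1$ and $\mathbb E[X_lX_{l'}]=1/P_l$ for $l\le l'$. The increments $X_{l+1}-X_l$ are therefore centered and orthogonal. Their second moments are
$$\frac1{P_{l+1}}-\frac1{P_l}=\Big(\frac1{q_l}-\frac1{P_l}\Big)_+\le\frac1{q_l}.\qquad∎$$

The second lemma is the source of the cubic rate. It uses only that a batch trajectory is exchangeable with the anchors, which is why no coverage condition appears.

**Lemma 9 (Noisy brackets).** *Fix a rung $l\le D$ and a nondecreasing $f:\mathbb R\to[0,1]$. Let $\eta^2:=\mathbb E(r-f(x_l))^2$. Then every batch trajectory satisfies*
$$\mathbb Eq_l\le7\cdot2^{-l},\qquad\mathbb E\,\frac{(r-\hat y_l)^2}{q_l}\le2^l\Big(\frac8{a^2}+48\eta^2\Big).$$

*Proof.* Put $b:=a+1$, and sort the batch trajectory together with the anchors. These $b$ trajectories, with their averages and tags, are i.i.d. So the position of the batch trajectory is uniform on $\{1,\dots,b\}$ and independent of the sorted list.

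Let $z_1,\dots,z_b$ be the scores in this order, and let $f_1\le\dots\le f_b$ be the values of $f(x_l)$. Set $z_0=f_0=0$ and $z_{b+1}=f_{b+1}=1$. The residuals $e_i:=z_i-f_i$ satisfy $\mathbb E\sum_ie_i^2=b\eta^2$.

*Step 1, total variation.* Let $U:=\sum_{i=0}^b|z_{i+1}-z_i|$. Since the $f_i$ increase from $0$ to $1$, we have $U\le1+2\sum_i|e_i|$. By Cauchy–Schwarz,
$$\mathbb EU^2\le2+8b^2\eta^2 .$$

*Step 2, leaving one out.* Suppose the batch trajectory is at position $i$. Its guess is $z_{i-1}$ and its width is $w^{(i)}:=|z_{i+1}-z_{i-1}|$. The quantity $U_l$ equals the total variation $U^{(i)}$ of the list with $z_i$ deleted.

A deletion cannot raise the total variation and lowers it by at most $2$. Since $U^{(i)}\ge1$, this gives $U/3\le U^{(i)}\le U$. The triangle inequality gives $\sum_iw^{(i)}\le2U$. Averaging over the position,
$$\mathbb E[2^lq_l]=1+\mathbb E\sum_{i=1}^b\frac{w^{(i)}}{U^{(i)}}\le7 .$$

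*Step 3, the error inside a bracket.* Let $d_i:=\max\{|e_i-e_{i-1}|,|e_{i+1}-e_i|\}$, so that $\sum_{i=1}^bd_i^2\le8\sum_ie_i^2$. By monotonicity of the $f_i$, both $z_i-z_{i-1}$ and $z_{i+1}-z_i$ are at least $-d_i$. Their sum is at most $w^{(i)}$. Hence $|z_i-z_{i-1}|\le w^{(i)}+d_i$, and
$$\frac{(z_i-z_{i-1})^2}{1+bw^{(i)}/U^{(i)}}\le\frac{2w^{(i)}U}b+2d_i^2 .$$
Averaging over the position and using Step 1,
$$\mathbb E\,\frac{(r-\hat y_l)^2}{2^lq_l}\le\frac{4\,\mathbb EU^2}{b^2}+16\eta^2\le\frac8{b^2}+48\eta^2.\qquad∎$$

The last lemma passes from rewards to gradients. Its decomposition is the one used in [1].

**Lemma 10 (From rewards to gradients).** *Suppose $\|s_\theta\|\le M$, and let $v:=\mathbb E(\tilde r-r)^2$. Then $\hat g$ has mean $(1-\frac1n)\nabla J$ and variance at most $V_E/m+4M^2v/S$. Moreover $V_E\le M^2/n$.*

*Proof.* Let $\bar r$ and $\bar s$ denote group means. With true scores, (1) equals
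$$\frac1n\sum_i(r_i-J)s_i-(\bar r-J)\bar s .$$
The two terms have means $\nabla J$ and $\nabla J/n$. Each has variance at most $M^2/(4n)$, because $\operatorname{Var}(r)\le\frac14$. So a fully executed group has mean $(1-\frac1n)\nabla J$ and variance at most $M^2/n$.

Replacing $r$ by $\tilde r$ adds to $\hat g$ the vector
$$\frac1S\sum_i(\tilde r_i-r_i)(s_i-\bar s),$$
where the sum runs over the batch and $\bar s$ is the mean of the group containing $i$. By Lemma 8, the summands are independent and centered given $\mathcal F$. This vector is therefore uncorrelated with the fully executed estimate, and its second moment is at most $4M^2v/S$. ∎
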